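# The rates attainable by combined estimators with linear bias estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The combined estimator of Kotlyarova and Zinde-Walsh weights kernel estimators so as to minimize an estimated mean squared error. We determine which convergence exponents it can attain for a density at a point under unknown Hölder smoothness, when the biases are estimated by linear statistics and the variance matrix is fixed up to scale. Whatever the kernels, the non-random bandwidths and the number of components, it does no better than the better of two bandwidths. If it has the optimal exponent for one smoothness class, it gains nothing on any smoother class. We describe all attainable exponents, and attain them by damping the bias estimates. For ratios of polynomial statistics with a non-negative denominator of degree $2k$, we find the exact fraction of the optimal exponent that can be guaranteed over an interval of smoothness.

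JEL code C14

Key words: combined estimator, adaptation, lower bound, unknown smoothness

## 1 Introduction

The best bandwidth for a kernel estimator depends on smoothness, which is seldom known. Kotlyarova and Zinde-Walsh (2006), henceforth KZ, propose to compute several estimators and to combine them with weights that minimize an estimated mean squared error (MSE). Their Theorem 3 gives the optimal limit weights when all biases and variances are estimated consistently. In their Section 4 the biases are estimated by differences from undersmoothed estimators. We ask how close the method can come to the best rate when it may use any number of components and any linear estimates of bias.

For a density at a point the question has an exact answer. The optimal error under Hölder smoothness $s$ is of order $n^{-s/(2s+1)}$. Suppose the variance matrix is fixed up to scale. Then a combined estimator with exponent $1/3$ for all Lipschitz densities cannot guarantee more than $1/3$ for $s=2$. One with exponent $2/5$ for $s=2$ can have $11/35$ for $s=1$, and no more. Theorem 2 describes all such trade-offs, over any bounded set of smoothness values.

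Theorems 1 and 3 cover every ratio of bounded-degree polynomial statistics whose denominator is non-negative and has degree at most $2k$. This class includes $k$ successive rounds of combination. Over $s\in[s_-,s_+]$, the largest fraction of the optimal exponent that it can guarantee is
$$\frac{k+1}{k+1+\Delta},\qquad \Delta=\frac1{2s_-+1}-\frac1{2s_++1}.$$
The lower bounds concern convergence in probability at fixed densities, which is the kind of asymptotics KZ use. The loss belongs to the method. For unrestricted estimators adaptation costs only a logarithm (Lepski, 1990; Brown and Low, 1996), and it can cost nothing under probabilistic error criteria (Cai and Low, 2006).

Kotlyarova, Schafgans and Zinde-Walsh (2016, 2021) develop the combined estimator further, and Lavancier and Rochet (2016) study plug-in weights in general. The closest risk calculations are for one unbiased and one biased estimator: de Chaisemartin and D'Haultfœuille (2020), Oberst et al. (2022), and Armstrong, Kline and Sun (2025). The last paper also tunes a constant in the plug-in weight, which is the two-estimator form of our damping. Chakraborty and Maity (2026) bound the cost of adapting to several unknown biases for unrestricted estimators. To our knowledge, no earlier lower bound covers all choices of components and linear bias estimates.

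Our proofs borrow the reduction to univariate polynomials from Minsky and Papert (1969), and the principle that a rational function spends degree on each scale from Newman (1964). Schramm and Wein (2022) give lower bounds for polynomial estimators in other problems.

## 2 Combined estimators as ratios of polynomials

### 2.1 Notation and assumptions

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[-1,1]$, and let $\beta=f(0)$. For $s>0$ put $j=\lceil s\rceil-1$. The norm $\|f\|_s$ is the sum of the sup norms of $f,\dots,f^{(j)}$ and the Hölder constant of $f^{(j)}$ with exponent $s-j$. Denote by $\mathcal F_s$ the densities with $\|f\|_s<\infty$. Fix a bounded non-empty set $S\subset(0,\infty)$. A *profile* is a function $\rho:S\to(0,\infty)$.

**Definition 1.** An estimator $T=T_n$ *attains* $\rho$ if $n^r(T_n-f(0))\to_p0$ for every $s\in S$, every fixed $f\in\mathcal F_s$ and every $r<\rho(s)$.

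Lepski's method attains $\rho^*(s)=s/(2s+1)$.

Put $\sigma(\alpha)=n^{-(1-\alpha)/2}$. A kernel estimator of high enough order with bandwidth $n^{-\alpha}$ has bias $O(n^{-s\alpha})$ and standard deviation $O(\sigma(\alpha))$. Both bounds are $O(n^{-\rho(s)})$ exactly when $\alpha$ lies in the *window*
$$W_s=[u_s,v_s],\qquad u_s=\rho(s)/s,\qquad v_s=1-2\rho(s).$$
Note that $n^{-\rho(s)}=\sigma(v_s)$. The length $|W_s|=1-\rho(s)/\rho^*(s)$ is the fraction of the optimal exponent that is lost.

A statistic has *degree at most $d$* if it is a finite sum of measurable real functions, each depending on at most $d$ observations. The functions may also depend on $n$ and on independent randomization, such as bootstrap draws. Kernel estimators with non-random bandwidths, their differences and their bootstrap averages have degree at most one.

**Definition 2.** An estimator has *order $k$* if $T_n=P_n/Q_n$, where $Q_n\ge0$ has degree at most $2k$ and the degrees of $P_n$ are bounded in $n$. We set $T_n=\infty$ where $Q_n=0$.

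Let $b$ be a vector of $J$ estimators and $\iota$ a vector of ones. The combined estimator is $a'b$, where $a$ minimizes $a'\hat Da$ subject to $a'\iota=1$. As in KZ, weights may be negative.

**Assumption L($k$).** $\hat D=\hat c\,\Gamma+\hat A\hat A'$. The entries of $b$ and of the $J\times k$ matrix $\hat A$ have degree at most one, $\Gamma$ is non-random and positive definite, and the scalar $\hat c>0$ has degree at most two. All of these, and $J$, may depend on $n$ in any way.

A scalar parameter corresponds to $k=1$. The trace criterion of KZ, applied to a vector of $k$ density values of which $\beta$ is one, corresponds to general $k$.

### 2.2 Structure of the combined estimator

We begin with the bias estimates in Section 4 of KZ. The next bound holds for any estimators, including smoothed maximum score estimators. Compare Oberst et al. (2022) for $J=2$.

**Proposition 1** *Let $b_1,\dots,b_J\in\mathbb R^k$ and let the pilot be $b_*=\sum w_jb_j$, with $w'\iota=1$. Let $\hat A$ have rows $(b_j-b_*)'$, and let $\hat D=\hat V+\hat A\hat A'$ with $\hat V$ non-negative definite. Then any minimizing weights satisfy*
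$$\Big\|\sum a_jb_j-b_*\Big\|\le\tfrac12\sqrt{w'\hat Vw}.$$

**Proof.** The first-order condition gives $(w-a)'\hat Da=0$. Since $\hat A'w=0$,
$$\|\hat A'a\|^2=(w-a)'\hat Va=\tfrac14w'\hat Vw-(a-\tfrac w2)'\hat V(a-\tfrac w2).\qquad\blacksquare$$

So this estimator always lies within half an estimated standard error of its pilot. If the pilot is asymptotically normal and its variance is estimated consistently, the two have the same rate. A gain in rate requires other bias estimates, and the next result covers all linear ones.

**Proposition 2** *Under Assumption L($k$) the combined estimator has order $k$.*

**Proof.** Let $a^0$ minimize $a'\Gamma a$ subject to $a'\iota=1$. Choose a $J\times(J-1)$ matrix $N$ with $N'\iota=0$ and $N'\Gamma N=I$. Write $a=a^0+Ny$, $G=N'\hat A$ and $g=\hat A'a^0$. Up to a term free of $y$, the criterion is $\hat c\|y\|^2+\|g+G'y\|^2$. Hence
$$a'b=b'a^0-b'NG(\hat cI_k+G'G)^{-1}g .$$
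Take $Q=\det(\hat cI_k+G'G)>0$. By Cramer's rule the numerator has degree at most $2k+1$. ■

**Remark.** Suppose instead that $J$ is fixed and $\hat D$ is any non-negative definite matrix with entries of degree at most two. This allows a full bootstrap covariance matrix. The same argument with $Q=\det(N'\hat DN)$ gives order $J-1$.

## 3 Lower bounds

### 3.1 Reduction to polynomials in one variable

The first lemma turns convergence at fixed densities into uniform convergence near one density that serves all the classes at once.

**Lemma 1** *Let $T$ attain $\rho$. Take finitely many pairs $(s_l,r_l)$ with $s_l\in S$ and $r_l<\rho(s_l)$, and let $\delta>0$. There are a strictly positive $C^\infty$ density $f_0$ and numbers $\epsilon_0>0$, $n_0$ such that*
$$\Pr\nolimits_f\big(|T_n-f(0)|>n^{-r_l}\big)\le\delta \tag{1}$$
*for every $l$, every $n\ge n_0$ and every $C^\infty$ density $f$ with $\|f-f_0\|_{s_l}\le\epsilon_0$.*

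**Proof.** Number the pairs so that $s_1\le s_2\le\cdots$. Let $\mathcal X_l\subset\mathcal F_{s_l}$ be the closure of the $C^\infty$ densities in $\|\cdot\|_{s_l}$. It is a complete metric space.

The left side of (1) is lower semicontinuous in $f$. So for each $n_0$, the set of $f\in\mathcal X_l$ that satisfy (1) for all $n\ge n_0$ is closed. These sets cover $\mathcal X_l$. By Baire's theorem, every non-empty open subset of $\mathcal X_l$ has a non-empty open subset contained in one of them.

Apply this to $\{f\in\mathcal X_1:\min f>0\}$ to obtain an open set $U_1$. The set $U_1\cap\mathcal X_2$ is open in $\mathcal X_2$, and it is non-empty because $U_1$ contains a $C^\infty$ density. Obtain $U_2$ inside it, and continue. Any $C^\infty$ density in the last set can serve as $f_0$. ■

A ratio $P/Q$ need not have a mean. The second lemma supplies a substitute that is a rational function of the parameters.

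**Lemma 2** *For all $d,m,N$ there are $\delta_0>0$ and $C$ with the following property. Let $f_0\pm cg_l$, $l=1,\dots,m$, be densities. Put $f_t=f_0+\sum t_lg_l$ for $t$ in the cube $B=[-c/(2m),c/(2m)]^m$. Let $T=P/Q$, where $P$ and $Q\ge0$ have degree at most $d$. Suppose that at $N$ points $t^i\in B$,*
$$\Pr\nolimits_{f_{t^i}}(|T-y_i|>e_i)\le\delta_0 .$$
*Then there are real polynomials $p,q$ in $t$, of degrees at most those of $P,Q$, such that $q>0$ on $B$ and $|p(t^i)/q(t^i)-y_i|\le Ce_i$ for all $i$.*

**Proof.** For each observation draw $2m$ independent candidates, one from each density $f_0\pm cg_l$. Select the candidate labelled $(l,\pm)$ with probability $(1\pm mt_l/c)/(2m)$, which is at least $1/(4m)$. The selected values are i.i.d. with density $f_t$.

The law of the candidates and of any auxiliary randomization does not depend on $t$. We can therefore fix their values so that the $N$ conditional failure probabilities sum to at most $N\delta_0$. From now on only the $n$ independent labels are random.

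Put $p(t)=E_tP$ and $q(t)=E_tQ$. These are polynomials of the stated degrees. If $N\delta_0<1$, then $Q$ is not identically zero. Every outcome has positive probability, so $q>0$ on $B$.

We use the following hypercontractive inequality (O'Donnell, 2014, Chapter 10). On a product of finite probability spaces whose atoms have mass at least $\lambda$, a sum $F$ of functions of at most $d$ coordinates satisfies $EF^4\le(9/\lambda)^d(EF^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(|F|\ge\tfrac12(EF^2)^{1/2}\big)\ge\tfrac9{16}(36m)^{-d}=:3\kappa .$$

Set $\delta_0=\kappa/N$, and take $t=t^i$ and $F=P-y_iQ$. Each of the events $Q>q(t)/\kappa$ and $|T-y_i|>e_i$ has probability at most $\kappa$. So there is an outcome at which
$$\tfrac12|p(t)-y_iq(t)|\le\tfrac12(E_tF^2)^{1/2}\le|F|\le e_iQ\le e_iq(t)/\kappa .\qquad\blacksquare$$

**Lemma 3** *Let $p=\sum p_jt^j$ and $q=\sum q_jt^j$ have degree at most $d$, with $q>0$ on $[-H,H]$. Let $\nu=\nu(H)$ maximize $|q_\nu|H^\nu$ among even indices. Suppose that $|p(t)/q(t)-\ell t|\le e$ at the nodes $t=iH/(d+1)$, $i=0,\dots,d+1$. Then*
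$$|p_{j+1}-\ell q_j|\le C_d\,e\,H^{\nu-j-1}|q_\nu|\qquad\text{for all }j\ge0 .$$

**Proof.** On $[0,H]$, positivity gives $q(t)\le q(t)+q(-t)\le2(d+1)|q_\nu|H^\nu$. So the polynomial $p-\ell tq$, of degree at most $d+1$, is bounded by $2(d+1)e|q_\nu|H^\nu$ at the $d+2$ nodes. Lagrange interpolation in the variable $t/H$ bounds its coefficients. ■

Since $q_0>0$, the coefficient $q_{\nu(H)}$ is never zero.

### 3.2 Restrictions on the profile

**Theorem 1** *Suppose that an estimator of order $k$ attains $\rho$. Then every window is non-empty, and the following hold.*

*(a) At most $k+1$ windows are pairwise disjoint. Consequently there are $\gamma_0,\dots,\gamma_k\in[0,1]$ such that*
$$\rho(s)\le\max_j\min\{s\gamma_j,(1-\gamma_j)/2\}\qquad\text{for all }s\in S.$$

*(b) For all $s,s'\in S$ we have $u_s-v_{s'}\le2k|W_s|$. Equivalently, $\rho(s')-\rho(s)\le(k+\frac12)|W_s|$.*

*(c) If $k=1$ and $v_{s_0}<u_{s_1}\le u_{s_2}$, then $u_{s_2}-v_{s_0}\le2|W_{s_1}|$.*

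**Proof.** Fix $\psi\in C_c^\infty(-1,1)$ with $\int\psi=0$ and $\psi(0)=1$. For $\alpha>0$ let $\psi_\alpha(x)=\psi(n^\alpha x)$. We use two facts.

(i) $\|\psi_\alpha\|_s=O(n^{s\alpha})$.

(ii) Among densities bounded away from zero, adding $t\psi_\alpha$ changes the law of the sample by $o(1)$ in total variation if $t=o(\sigma(\alpha))$. Indeed, the squared Hellinger distance between the two laws is $O(t^2n^{1-\alpha})$.

Suppose $W_s$ is empty. Choose $\alpha>0$, $\eta$ and $r$ with $s\alpha<\eta<r<\rho(s)$ and $1-2\eta<\alpha$. Apply Lemma 1 with $\delta=1/4$. By (i), inequality (1) holds at both $f_0$ and $f_0+n^{-\eta}\psi_\alpha$ for large $n$. Their values at zero differ by more than $2n^{-r}$, which contradicts (ii). So all windows are non-empty, and they lie in $(0,1)$.

Below, $d$ bounds the degrees of $P_n$ and $Q_n$. The number of nodes at which we use Lemma 2 does not depend on $n$. We take its $\delta_0$, and obtain $f_0$ from Lemma 1 with $\delta=\delta_0/2$. We then apply Lemma 2 to $\tilde T=T-f_0(0)$, which has the same denominator as $T$. The resulting polynomials depend on $n$, but the constants do not.

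(a) Let $W_{s_0},\dots,W_{s_m}$ be disjoint and listed from left to right, with $m\ge1$. Choose $\alpha_l\in(v_{s_{l-1}},u_{s_l})$ for $l=1,\dots,m$. These numbers increase with $l$. Next choose $0<\eta_l<r_l<\rho(s_l)$ for $l=0,\dots,m$, with each $\eta_l$ so close to $\rho(s_l)$ that
$$s_l\alpha_l<\eta_l,\qquad 1-2\eta_{l-1}<\alpha_l\qquad(l=1,\dots,m).$$
Put $H_l=n^{-\eta_l}$ and consider the one-parameter family
$$f_t=f_0+t(\psi_{\alpha_1}+\dots+\psi_{\alpha_m}).$$

Let $0\le t\le H_l$. By (ii), deleting the bumps with index above $l$ changes the law of the sample by $o(1)$. By (i), the remaining density tends to $f_0$ in $\|\cdot\|_{s_l}$, and its value at zero is $f_0(0)+lt$. Hence, for large $n$,
$$\Pr\nolimits_{f_t}(|\tilde T-lt|>n^{-r_l})\le\delta_0 .$$

Apply Lemma 2 at the nodes of all the intervals $[0,H_l]$ together. This gives a single pair $p,q$ with $\deg q\le2k$. With $\nu_l=\nu(H_l)$, Lemma 3 yields
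$$|p_{\nu_l+1}/q_{\nu_l}-l|\le Cn^{\eta_l-r_l}\to0,\qquad l=0,\dots,m.$$
For large $n$ the indices $\nu_0,\dots,\nu_m$ are therefore distinct. They belong to $\{0,2,\dots,2k\}$, so $m\le k$.

It follows that any finite family of windows is met by $k+1$ points: take the smallest right endpoint, discard the windows containing it, and repeat. By compactness of $[0,1]^{k+1}$, some $\gamma_0,\dots,\gamma_k$ meet all the windows. This is the stated inequality.

(b) and (c). Suppose $v_{s_0}<u_{s_1}\le u_{s_2}$. For (b) we may assume $v_{s'}<u_s$, and we take $s_0=s'$ and $s_1=s_2=s$. Choose parameters with
$$v_{s_0}<\alpha_1<\alpha_2,\qquad s_l\alpha_l<\eta_l<r_l<\rho(s_l)\quad(l=1,2),$$
$$\eta>0,\qquad \eta+(1-\alpha_1)/2<r_0<\rho(s_0).$$
They can be taken arbitrarily close to the limiting values
$$\alpha_l=u_{s_l},\quad \eta_l=\rho(s_l),\quad r_0=\rho(s_0),\quad\eta=0. \tag{2}$$
Put $\sigma_l=\sigma(\alpha_l)$, $M_l=n^{-\eta_l}/\sigma_l$, $\tau=n^{-\eta}$ and $e_0=n^{-r_0}$. Then $\tau<1<M_l$, $\sigma_1=o(\sigma_2)$ and $e_0=o(\tau\sigma_1)$.

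In the family $f_0+t_1\psi_{\alpha_1}+t_2\psi_{\alpha_2}$ consider the four lines
$$t=\theta\,(w_1\sigma_1,w_2\sigma_2),\qquad w\in\{(1,0),(0,1),(1,1),(-1,1)\}.$$
Assign $l=1$ to the first line and $l=2$ to the others. Along a line the density at zero is $f_0(0)+\ell\theta$, where $\ell=w_1\sigma_1+w_2\sigma_2\sim\sigma_l$. For large $n$, each of the following holds with probability at least $1-\delta_0$:

- for $0\le\theta\le\tau$, by (ii), $|\tilde T|\le e_0$;
- for $0\le\theta\le M_l$, by (i), $|\tilde T-\ell\theta|\le n^{-r_l}=o(\ell M_l)$.

Apply Lemma 2 with two parameters at the nodes of these eight segments. Restrict $p,q$ to one line, and write $p_j,q_j$ for their coefficients in $\theta$. With $\mu=\nu(\tau)$ and $\nu=\nu(M_l)$, Lemma 3 gives
$$p_{\nu+1}=(1+o(1))\ell q_\nu,\qquad |p_{j+1}|\le Ce_0\tau^{\mu-j-1}|q_\mu|\quad\text{for all }j.$$
The second relation at $j=\mu$ says that $p_{\mu+1}=o(\ell|q_\mu|)$, so $\mu\ne\nu$. Since $\tau<M_l$, the maximizing properties of $\mu$ and $\nu$ force $\mu<\nu$. Using $|q_\mu|M_l^\mu\le|q_\nu|M_l^\nu$ and the second relation at $j=\nu$, we obtain
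$$M_l^{-2k}\le|q_\nu/q_\mu|\le Ce_0\tau^{-2k-1}/\sigma_l . \tag{3}$$
Compare powers of $n$ in (3) for $w=(1,0)$, and let the parameters tend to (2). This gives $(u_{s_1}-v_{s_0})/2\le k|W_{s_1}|$, which is (b).

If $k=1$, then $\mu=0$ and $\nu=2$ on every line. The coefficient $q_0$ is the same on all four lines. The coefficient $q_2=q_2(w)$ is a quadratic form in $w$, so
$$2q_2(1,0)=q_2(1,1)+q_2(-1,1)-2q_2(0,1).$$
Apply the lower bound in (3) to the left side and the upper bound to the right side. The result is $M_1^{-2}\le Ce_0\tau^{-3}/\sigma_2$. Passing to (2) gives (c). ■

**Remarks.** By (a), an estimator of order $k$ does no better than an oracle that knows $s$ and chooses among $k+1$ bandwidths. By (b), if $\rho(s)=\rho^*(s)$ for one $s$, then $\rho(s')\le\rho(s)$ for every $s'$. This last conclusion holds for every ratio of statistics of bounded degree, because $P/Q=PQ/Q^2$.

## 4 Attainable rates and performance

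### 4.1 Damped bias estimates

Fix an integer $R\ge\sup S$. Let $K$ vanish outside $[-1,1]$. On $[-1,1]$ let it be the polynomial of degree at most $R$ such that $\int K\pi=\pi(0)$ for every polynomial $\pi$ of degree at most $R$. Let $b(\alpha)$ be the estimator with kernel $K$ and bandwidth $n^{-\alpha}$. By the reproducing property of $K$, the asymptotic covariance of $b(\alpha)$ and $b(\alpha')$ is proportional to $\sigma(\min\{\alpha,\alpha'\})^2$.

Take a grid $\alpha_0<\dots<\alpha_m$ in $[0,1]$, a pilot $b_*$ and a damping factor $\varepsilon>0$. Put $b_j=b(\alpha_j)$ and $\sigma_j=\sigma(\alpha_j)$. Combine the $b_j$ using
$$\Gamma_{ij}=\sigma_{\min\{i,j\}}^2,\qquad \hat c=1,\qquad \hat A_j=\sqrt\varepsilon\,(b_j-b_*).$$
The bias estimate of KZ is the case $\varepsilon=1$.

With $y_j=\sum_{i\ge j}a_i$ and $\omega_j=\sigma_j^2-\sigma_{j-1}^2$, the criterion is
$$\sigma_0^2+\sum_{j\ge1}\omega_jy_j^2+\varepsilon\Big(b_0-b_*+\sum_{j\ge1}y_j(b_j-b_{j-1})\Big)^2 .$$
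Minimizing over $y$ gives
$$T=b_0+\frac{Y}{1+Y}(b_*-b_0),\qquad Y=\varepsilon\sum_{j\ge1}\frac{(b_j-b_{j-1})^2}{\omega_j}. \tag{4}$$
Since $Y\ge0$ has degree at most two, a pilot of order $k-1$ produces an estimator of order $k$.

By the Cauchy–Schwarz inequality, $|b_0-b_i|\le\sigma_i\sqrt{Y/\varepsilon}$. Also $T-b_*=(b_0-b_*)/(1+Y)$. Therefore
$$|T-b_*|\le|b_i-b_*|+\sigma_i/\sqrt\varepsilon\qquad\text{for every }i. \tag{5}$$

### 4.2 All profiles of the combined estimator

**Theorem 2** *The following are equivalent for a profile $\rho$ on $S$.*

*(a) A combined estimator satisfying Assumption L(1) attains $\rho$.*

*(b) An estimator of order 1 attains $\rho$.*

*(c) There are $0\le\gamma_0\le\gamma_1\le1$ such that every window either contains $\gamma_0$, or contains $\gamma_1$ and has length at least $(\gamma_1-\gamma_0)/2$.*

**Proof.** Proposition 2 shows that (a) implies (b).

Assume (b). Put $\gamma_0=\inf_sv_s$ and $\gamma_1=\max\{\gamma_0,\sup_su_s\}$. Suppose $\gamma_0\notin W_s$. Then some window lies strictly to the left of $W_s$. By Theorem 1(a), none lies strictly to its right, so $\gamma_1\in W_s$. In Theorem 1(c) take $s_1=s$, and let $v_{s_0}\to\gamma_0$ and $u_{s_2}\to\gamma_1$. This gives $\gamma_1-\gamma_0\le2|W_s|$, so (c) holds.

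Assume (c). If $\gamma_0=\gamma_1$, use $b(\gamma_0)$. Otherwise put $g=(\gamma_1-\gamma_0)/2$ and $m=\lceil\log n\rceil+1$. Take $\alpha_0=\gamma_0$, and space $\alpha_1,\dots,\alpha_m$ equally from $\gamma_0+g$ to $\gamma_1$. Use (4) with $b_*=b_m$ and $\varepsilon=n^{-g}$. Assumption L(1) holds. Moreover $\omega_j\asymp\sigma_j^2$ for all $j\ge1$, $\sigma_j\asymp\sigma_{j-1}$ for $j\ge2$, and
$$\varepsilon\sigma_m=\sigma_0,\qquad \sigma_j/\sqrt\varepsilon=\sigma(\alpha_j+g),\qquad\sigma_1/\sqrt\varepsilon=\sigma_m .$$

Fix $f\in\mathcal F_s$ and put $e=\sigma(v_s)$. Write $\lesssim$ for a bound in probability up to a power of $\log n$. By Chebyshev's inequality, $|b_j-\beta|\lesssim n^{-s\alpha_j}+\sigma_j$ uniformly in $j$. It suffices to prove $|T-\beta|\lesssim e$.

Suppose first that $\gamma_0\in W_s$. Then $\sigma_0\le e$ and $|b_j-\beta|\lesssim e+\sigma_j$ for all $j$. Hence $Y\lesssim\varepsilon+e^2/\sigma_m^2$, and (4) gives
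$$|T-b_0|\lesssim\min\{1,Y\}(e+\sigma_m).$$
If $\sigma_m\le e$, the right side is at most $2e$. Otherwise it is $\lesssim\sigma_0+e^2/\sigma_m\le2e$.

Suppose next that $\gamma_1\in W_s$ and $|W_s|\ge g$. Let $i$ be the smallest index with $i\ge1$ and $\alpha_i\ge u_s$. Both $\alpha_i$ and $\alpha_m$ lie in $W_s$, so (5) gives $|T-\beta|\lesssim e+\sigma(\alpha_i+g)$. If $i=1$, the last term is $\sigma_m\le e$. If $i>1$, it is of the order of $\sigma(u_s+g)\le e$. ■

### 4.3 The best guarantee at each order

**Theorem 3** *Let $S=[s_-,s_+]$ with $0<s_-<s_+$, and put $\Delta=(2s_-+1)^{-1}-(2s_++1)^{-1}$. For each $k\ge0$, the largest $\phi$ such that an estimator of order $k$ attains $\phi\rho^*$ is*
$$\phi_k=\frac{k+1}{k+1+\Delta}.$$
*It is attained with $2k+1$ bandwidths by $k$ rounds of (4), each round serving as the pilot for the next. This estimator has error $O_p(n^{-\phi_k\rho^*(s)})$ at every $f\in\mathcal F_s$, $s\in S$.*

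**Proof.** Write $\phi=1-\lambda$. Windows must be non-empty, so $\lambda\ge0$. Every window has length $\lambda$, and the left endpoints $u_s=(1-\lambda)/(2s+1)$ fill an interval of length $(1-\lambda)\Delta$. If $\phi>\phi_k$, this length exceeds $(k+1)\lambda$. Then there are $k+2$ disjoint windows, contrary to Theorem 1(a).

Now let $\phi=\phi_k$, so that $(1-\lambda)\Delta=(k+1)\lambda$. For $i=0,\frac12,1,\dots$ put
$$\gamma_i=u_{s_+}+(i+1)\lambda,\qquad \sigma_i=\sigma(\gamma_i),$$
and for $i\le k$ put $b_i=b(\gamma_i)$. Note that $\gamma_k=u_{s_-}$. With $\varepsilon=n^{-\lambda/2}$ we have $\sigma_i/\sqrt\varepsilon=\sigma_{i+1/2}$.

Start from $T^{(k)}=b_k$. For $i=k-1,\dots,1,0$, obtain $T^{(i)}$ from (4) with the grid $\gamma_i,\gamma_{i+1/2},\dots,\gamma_k$ and the pilot $T^{(i+1)}$. Denote the corresponding $Y$ by $Y_i$. The final estimator $T^{(0)}$ has order $k$.

Fix $f\in\mathcal F_s$ and put $e=\sigma(v_s)$. There is an integer $j\in[0,k]$ with $\gamma_j-\lambda\le u_s\le\gamma_j$. Then $\sigma_j\le e\le\sigma_{j+1}$, and $b_i-\beta=O_p(e+\sigma_i)$ for all $i\in\{j,j+\frac12,\dots,k\}$.

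We first show by downward induction that $T^{(i)}-\beta=O_p(e+\sigma_i)$ for integers $i\ge j$. This holds for $i=k$. For $j\le i<k$ we have
$$T^{(i+1)}-b_i=O_p(\sigma_{i+1}),\qquad Y_i=O_p(\varepsilon+e^2/\sigma_{i+1}^2).$$
So (4) gives $T^{(i)}-b_i=O_p(\sigma_i+e^2/\sigma_{i+1})=O_p(\sigma_i+e)$. In particular, $T^{(j)}-\beta=O_p(e)$.

If $j\ge1$, it remains to show that the later rounds preserve this accuracy. Put $h=j-\frac12$ if $u_s\le\gamma_{j-1/2}$, and $h=j$ otherwise. In both cases $\gamma_h$ and $\gamma_{h+1/2}$ lie in $W_s$. Thus $b_h-\beta=O_p(e)$ and $\sigma_h/\sqrt\varepsilon\le e$. For integers $i<j$, inequality (5) gives
$$|T^{(i)}-T^{(i+1)}|\le|b_h-T^{(i+1)}|+e .$$
A second downward induction yields $T^{(0)}-\beta=O_p(e)$. ■

**Remarks.** Theorem 3 of KZ is conditional on consistent bias estimates, and our results do not contradict it. The densities at which our lower bounds bind come from a category argument and need not satisfy Assumption 1 of KZ.

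The lower bounds do not cover sign constraints on the weights, thresholded bias estimates, data-driven bandwidths, or nonlinear estimates of smoothness such as those of Kotlyarova, Schafgans and Zinde-Walsh (2016). They show that full adaptation requires some step that takes the estimator outside the ratios of bounded degree. Apart from Proposition 1, we make no claim about smoothed maximum score estimators.

**Examples.**

(a) Let $S=\{1,2\}$ and $\rho(1)\le\rho(2)$. By Theorem 2, a combined estimator satisfying L(1) can attain $\rho$ exactly when
$$\rho(1)\le\tfrac13,\qquad \rho(2)\le\tfrac25,\qquad 7\rho(1)+2\rho(2)\le3 .$$
The efficient frontier is the segment from $(1/3,1/3)$ to $(11/35,2/5)$. By comparison, a single bandwidth with $\rho(2)=2/5$ has $\rho(1)=1/5$.

(b) Let $S=[1/2,2]$, so that $\Delta=3/10$. The table gives the best guarantees from Theorem 3.

| Estimator | Order | Fraction of $\rho^*$ | Exponent at $s=1/2$ | Exponent at $s=2$ |
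|---|---|---|---|---|
| Fixed weights | 0 | 10/13 | .192 | .308 |
| Combined, damped | 1 | 20/23 | .217 | .348 |
| Two rounds | 2 | 10/11 | .227 | .364 |
| Unrestricted | – | 1 | .250 | .400 |
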